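# Almost-everywhere moment convergence in regularized estimation with nonrandom penalties, and a Kakeya-type counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masuda and Shimizu (2017) proved convergence of moments for regularized $M$-estimators with multiple rates, assuming an additive penalty with Lipschitz and growth conditions. We examine how far these conditions can be dropped. Suppose that the contrast obeys two-sided quadratic bounds and that the rate matrices are equivalent to diagonal ones. Then, for every nonrandom penalty, tightness of the scaled estimator at almost every parameter value implies boundedness of all its moments at almost every value. The same holds within each set of sparse parameters if zeroing the inactive coordinates does not increase the penalty. For least squares with increasing information, the first statement holds with arbitrary rate matrices. In general it is false. Using a Kakeya-type set, we construct an additive penalty in a two-parameter Gaussian regression such that, at almost every parameter value, the estimator is asymptotically equivalent to least squares but has no bounded scaled moment of any positive order. The design can depart from the diagonal case arbitrarily slowly, or it can be a linear trend on a rolling window.

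## 1 Introduction

This paper asks when convergence of moments of a regularized estimator needs a separate proof once its limit distribution is known. Consider
$$\hat\theta_n\in\operatorname*{argmin}_{x\in\overline\Theta}\{M_n(x)+R_n(x)\},\qquad \hat w_n:=A_n^{-1}(\hat\theta_n-\theta).$$
Here $M_n$ is a random contrast, $R_n$ is a penalty and $\theta$ is the true value. The rate matrix $A_n$ may shrink at different speeds in different directions. To evaluate a mean squared error or the bias of an information criterion, one needs more than weak convergence of $\hat w_n$. The usual tool is the polynomial type large deviation inequality (PLDI) of Yoshida [15], which gives
$$\sup_{r>0}\sup_n r^LP_\theta(|\hat w_n|\ge r)<\infty\qquad\text{for every }L>0.\tag{1.1}$$
Under (1.1), weak convergence extends to all continuous test functions of polynomial growth.

Masuda and Shimizu [8, Theorem 3.20] proved (1.1) for diagonal $A_n$ and penalties that are weighted sums of fixed functions of the coordinates. They assume Lipschitz continuity at the non-zero coordinates of $\theta$ and growth bounds on the weights, which may be random. Linear and generalized linear models are treated in [13] and [14]. Kinoshita and Yoshida [7] later showed that a PLDI for $M_n$ survives the addition of such a penalty, again with diagonal $A_n$ and bounds on the weights. These arguments all depend on the form of $R_n$. For least squares with a *convex* penalty the form is irrelevant, because the estimator is a Lipschitz function of the data (see, e.g., [2]). That argument does not apply to non-convex penalties, whose estimators can jump.

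We consider arbitrary **nonrandom** penalties and statements valid at **almost every** true value. Our results are as follows.

- Suppose that $M_n$ satisfies two-sided quadratic bounds and that $A_n$ is equivalent to a diagonal matrix. Then tightness of $\hat w_n$ almost everywhere is equivalent to (1.1) almost everywhere, and to a condition involving only $R_n$ and $A_n$. This also holds within each set of sparse parameters, provided that zeroing the inactive coordinates does not increase $R_n$ (Theorem 3.2).
- For least squares with increasing information, tightness implies (1.1) almost everywhere for arbitrary $A_n$, provided that the unpenalized estimator satisfies (1.1) (Theorem 3.4).
- If the direction of slow convergence keeps turning, in the sense of Assumption 4.1, the implication fails even for Gaussian least squares and an additive penalty. The estimator can be asymptotically efficient almost everywhere while all its moments are unbounded almost everywhere (Theorem 4.2). In particular, the boundedness condition on $A_n$ in Theorem 3.2 cannot be relaxed to any rate of growth (Corollary 4.3).

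The mechanism is geometric. A long jump of a regularized estimator forces a whole ellipsoid of parameter values at which the estimator performs badly. A value just outside this ellipsoid keeps its limit law but may lose its moments. The question is therefore whether a union of ellipsoids can be small while the union of slightly larger ones is not.

The geometric tools are classical. The positive results are in the spirit of Cassels' lemma on limsup sets [3]. They use the strong maximal theorem [5], Minty's treatment of monotone maps [9], and a dilation argument known for balls [4]. The counterexample adapts Keich's formula [6] for the Besicovitch construction and is a statistical relative of Nikodym's set [11]. We are not aware of an earlier use of these tools for moments of estimators.

Section 2 gives the setup and relates it to [8]. Section 3 proves the positive results, and Section 4 constructs the counterexample. The planar configuration that it needs is built in Appendix A.

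## 2 Setup

Let $\Theta\subset\mathbb R^p$ be a bounded convex domain of diameter $D$, and let $(P_\theta)_{\theta\in\Theta}$ be a statistical model. The matrices $A_n$ are nonrandom, invertible and independent of $\theta$, and their operator norms satisfy $|A_n|\to0$. We write
$$|x|_n:=|A_n^{-1}x|,\qquad \Gamma_n:=(A_nA_n^\top)^{-1},\qquad \kappa_n:=\max_k(\Gamma_n)_{kk}(\Gamma_n^{-1})_{kk}.$$
Thus $\kappa_n$ is the largest variance inflation factor, and it equals $1$ for diagonal $A_n$. Throughout, $R_n:\overline\Theta\to\mathbb R$ is nonrandom, and $\hat\theta_n$ is a measurable minimizer, assumed to exist. A random sequence is called *moment-bounded* if it is bounded in $L^K(P_\theta)$ for every $K$.

To describe sparse parameters, fix a nonempty set $S\subset\{1,\dots,p\}$. Let $\pi$ be the map that replaces the coordinates outside $S$ by zero. We suppose that $\pi\Theta\subset\Theta$ and put $\Theta_S:=\pi\Theta$. On $\Theta_S$, "almost every" refers to $|S|$-dimensional Lebesgue measure. The choice $S=\{1,\dots,p\}$ gives $\Theta_S=\Theta$.

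**Assumption 2.1.** There is a constant $\Lambda$ with the following property. For almost every $\theta\in\Theta_S$ there are $\chi>0$ and nonnegative moment-bounded sequences $Z_n,W_n$ such that $\limsup_nE_\theta W_n<\Lambda$ and, $P_\theta$-a.s. for all large $n$,
$$M_n(x)-M_n(\theta)\ge\chi|x-\theta|_n^2-Z_n\qquad(x\in\overline\Theta),\tag{2.1}$$
$$M_n(x)-M_n(\theta)\le W_n|x-\theta|_n^2+Z_n\qquad(x\in\overline\Theta_S).\tag{2.2}$$

The simplest example is least squares in a linear regression with Gram matrix $\Gamma_n$. Let $Y_n$ be the unpenalized estimator. Up to an additive constant,
$$M_n(x)=|x-Y_n|_n^2.\tag{2.3}$$
Put $\zeta_n:=|Y_n-\theta|_n$. For i.i.d. centered errors with all moments, $\zeta_n$ is moment-bounded by the Marcinkiewicz–Zygmund inequality. Assumption 2.1 then holds with $\chi=1/2$, $W_n=2$ and $Z_n=2\zeta_n^2$.

The contrasts of [8] are also covered, provided that one bound is uniform in the true value. Let $\theta=(\alpha,\beta)$ and $A_n=\operatorname{diag}(s_nI,t_nI)$, and put
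$$C_n:=\sup_{x}s_n^2|\partial_\alpha^2M_n(x)|+\sup_{\beta'}t_n^2|\partial_\beta^2M_n(\alpha,\beta')|.$$

**Lemma 2.2.** Let $M_n$ be continuous on $\overline\Theta$ and satisfy [8, Assumption 3.18] at almost every $\theta\in\Theta_S$. Suppose that $C_n$ is moment-bounded at these values, with $\limsup_nE_\theta C_n$ bounded in $\theta$. Then Assumption 2.1 holds. It remains true if a penalty of the form considered in [8], with random weights satisfying [8, Assumption 3.19], is added to $M_n$.

*Proof.* Write
$$M_n(\alpha',\beta')-M_n(\theta)=\{M_n(\alpha',\beta')-M_n(\alpha,\beta')\}+\{M_n(\alpha,\beta')-M_n(\alpha,\beta)\}.$$
Let $F_n(\xi)$ denote the first term with $(\xi,\xi_0,\epsilon)=(\alpha',\alpha,s_n)$, or the second with $(\xi,\xi_0,\epsilon)=(\beta',\beta,t_n)$. We use only the following consequence of [8, Assumption 3.18]. There are $\chi,\delta>0$ and a moment-bounded $V_n\ge1$ such that, uniformly in all arguments,
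$$\epsilon^2F_n(\xi)\ge\chi|\xi-\xi_0|^2-\epsilon^\delta V_n,\qquad \epsilon^2\partial^2F_n(\xi_0)\ge(\chi-\epsilon^\delta V_n)I,$$
$$\epsilon|\partial F_n(\xi_0)|+\epsilon^2|\partial^3F_n(\xi)|\le V_n.$$
Put $u=(\xi-\xi_0)/\epsilon$ and let $n$ be large. There are three cases.

- If $V_n>\epsilon^{-\delta/6}$, the first inequality gives $F_n\ge\chi|u|^2-V_n^{1+12/\delta}$.
- If $V_n\le\epsilon^{-\delta/6}$ and $|\xi-\xi_0|\ge\epsilon^{\delta/3}$, it gives $F_n\ge\chi|u|^2/2$.
- Otherwise Taylor's formula gives $F_n\ge\chi|u|^2/4-V_n|u|\ge\chi|u|^2/8-2V_n^2/\chi$.

This proves (2.1). Taylor's formula also gives $F_n\le(1+C_n)|u|^2+V_n^2$, and hence (2.2).

Finally, almost every $\theta\in\Theta_S$ has support exactly $S$. At such a $\theta$, the penalty in [8] is nonnegative in the zero coordinates, where it vanishes at $0$, and Lipschitz in the others. Its increment from $\theta$ to $x$ is thus at least $-V_n'|x-\theta|_n$ on $\overline\Theta$ and at most $V_n'|x-\theta|_n$ on $\overline\Theta_S$, with $V_n'$ moment-bounded. Young's inequality absorbs these terms into (2.1) and (2.2). ∎

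## 3 Asymptotics

### 3.1 Sparse case

**Assumption 3.1.**

1. $\sup_n\kappa_n<\infty$.
2. $R_n(x)\ge R_n(\pi x)$ for all $n$ and $x\in\overline\Theta$.

The second condition is void when $S=\{1,\dots,p\}$. For any $S$, it holds for sums of nonnegative functions of the coordinates that vanish at zero. We impose no continuity, additivity or growth condition on $R_n$.

**Theorem 3.2.** Under Assumptions 2.1 and 3.1 the following are equivalent.

(a) For almost every $\theta\in\Theta_S$, we have $\hat w_n=O_p(1)$ under $P_\theta$.

(b) For almost every $\theta\in\Theta_S$ and every $\epsilon>0$, there are a constant $C$ and points $x_n\in\overline\Theta_S$ such that, for all $n\ge C$,
$$|x_n-\theta|_n\le C,\qquad R_n(x)\ge R_n(x_n)-\epsilon|x-\theta|_n^2-C\quad(x\in\overline\Theta).$$

(c) For almost every $\theta\in\Theta_S$, the estimate (1.1) holds.

In particular, if $\hat w_n$ converges in law at almost every $\theta\in\Theta_S$, then all its moments converge at almost every $\theta\in\Theta_S$.

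*Proof.* Normalize $\Gamma_n$ to have unit diagonal. The resulting matrix has trace $p$, and its inverse has trace at most $p\kappa_n$. Hence $|\cdot|_n$ is equivalent, uniformly in $n$, to a diagonal norm. The hypotheses and the three statements are invariant under such a change of norms. We may therefore assume that $|x|_n^2=\sum_kx_k^2/a_{n,k}^2$ with $a_{n,k}>0$.

Clearly (c) implies (a). Suppose (b), and take $\epsilon=\chi/2$. Comparing the criterion at $\hat\theta_n$ and at $x_n$, we obtain from (2.1) and (2.2)
$$\tfrac\chi2|\hat w_n|^2\le2Z_n+C^2W_n+C\tag{3.1}$$
for large $n$. For each remaining $n$, the variable $\hat w_n$ is bounded. This proves (c). We deduce (b) from (a) in three steps.

*Step 1: tightness gives a lower bound on the penalty.* For $m\in\mathbb N$, let $G_m$ be the set of $g\in\Theta_S$ with the following property. For every $n\ge m$ there is $x_n(g)\in\overline\Theta_S$ such that
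$$|x_n(g)-g|_n\le m,\qquad R_n(x)\ge R_n(x_n(g))-4\Lambda|x-g|_n^2-m\quad(x\in\overline\Theta_S).\tag{3.2}$$
The sets $G_m$ increase with $m$.

Let $g$ be a value at which tightness and Assumption 2.1 hold. For some $K$ and all large $n$, each of the events $\{W_n>4\Lambda\}$, $\{Z_n>K\}$ and $\{|\hat\theta_n-g|_n>K\}$ has $P_g$-probability at most $1/4$. Choose an outcome outside these events at which (2.1) and (2.2) hold. For this outcome and $x\in\overline\Theta_S$,
$$R_n(x)\ge R_n(\hat\theta_n)+M_n(\hat\theta_n)-M_n(x)\ge R_n(\pi\hat\theta_n)-2K-4\Lambda|x-g|_n^2.$$
Also $|\pi\hat\theta_n-g|_n\le K$. So $g\in G_m$ for some $m$, with $x_n(g)=\pi\hat\theta_n$. Consequently the decreasing open sets $U_m:=\Theta_S\setminus\overline{G_m}$ satisfy $\operatorname{Leb}(U_m)\to0$.

*Step 2: $G_m$ has no large gaps near a typical point.* For a function $\varphi$ on $\mathbb R^S$, let $\mathcal M\varphi(\theta)$ be the supremum of the averages of $|\varphi|$ over axis-parallel boxes centered at $\theta$. The strong maximal theorem [5] states that $\mathcal M$ is bounded on $L^2$. Hence $\mathcal M1_{U_m}(\theta)\downarrow0$ for almost every $\theta$. Fix such a $\theta\in\bigcup_mG_m$ and an integer $N\ge1$.

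Choose $c\in(0,p^{-1/2}]$ such that the Euclidean ball in $\mathbb R^S$ of radius $c\sqrt pD$ about $\theta$ lies in $\Theta_S$. Put $\eta=1/(2N)$. Take $m$ so large that $\theta\in G_m$ and $\mathcal M1_{U_m}(\theta)<(\eta c)^{|S|}$.

Let $x\in\overline\Theta_S$ with $r:=|x-\theta|_n>0$. We claim that
$$\text{for each }z\in[\theta,x]\text{ there is }g\in G_m\text{ with }|g-z|_n\le r/N.\tag{3.3}$$
To see this, consider the open boxes
$$B:=\{h\in\mathbb R^S:|h_k|<\min(ra_{n,k},D)\text{ for }k\in S\},\qquad B':=(1-\eta)z+\eta(\theta+cB).$$
We have $z\in\theta+\overline B$ and $\theta+cB\subset\Theta_S$. By convexity, $B'\subset\Theta_S\cap(\theta+\overline B)$. Its measure is $(\eta c)^{|S|}\operatorname{Leb}(B)$, so it is not contained in $U_m$. Being open, it meets $G_m$. Every point of $B'$ is within $|\cdot|_n$-distance $2\eta r$ of $z$, which proves (3.3).

*Step 3: chaining.* Let $n\ge m$ and put $g_0=\theta$. For $1\le i\le N$, choose $g_i\in G_m$ within distance $r/N$ of $\theta+(i/N)(x-\theta)$. Then
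$$|x_n(g_{i+1})-g_i|_n\le m+3r/N,\qquad |x-g_N|_n\le r/N.$$
Apply (3.2) at $g_i$ to the point $x_n(g_{i+1})$ for $i<N$, and at $g_N$ to the point $x$. Adding these inequalities gives
$$R_n(x)\ge R_n(x_n(\theta))-\frac{144\Lambda}{N}|x-\theta|_n^2-(N+1)(8\Lambda m^2+m).$$
For $x=\theta$ this follows directly from (3.2). It extends to all $x\in\overline\Theta$, because $R_n(x)\ge R_n(\pi x)$ and $|\pi x-\theta|_n\le|x-\theta|_n$. Since $N$ is arbitrary, (b) follows. ∎

Condition (b) does not involve the model. Under Assumption 3.1, a penalty that preserves the rate almost everywhere in one model satisfying Assumption 2.1 therefore gives (1.1) almost everywhere in every such model with the same rate matrices.

### 3.2 Least-squares case

For least squares, Assumption 3.1.1 can be replaced by monotonicity of $\Gamma_n$. This holds whenever observations are added to a fixed regression, however collinear the regressors are. We need the following inequality. For balls it appears in [4], and the same argument works for nested convex sets.

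**Lemma 3.3.** Let $(K_i)$ be a family of bounded open convex subsets of $\mathbb R^p$ that contain $0$ and are totally ordered by inclusion. For any points $c_i$ and any $\lambda\ge1$,
$$\operatorname{Leb}\Big(\bigcup_i(c_i+\lambda K_i)\Big)\le\lambda^p\operatorname{Leb}\Big(\bigcup_i(c_i+K_i)\Big).$$

*Proof.* By inner regularity it suffices to treat a finite family $K_1\supset\dots\supset K_N$. Suppose that $z\in K_i$ and $c_i+z\in c_j+K_j$ for some $j<i$. Then
$$c_i+\lambda z\in c_j+K_j+(\lambda-1)K_i\subset c_j+\lambda K_j.$$
So the contraction $c_i+\lambda z\mapsto c_i+z$ maps $(c_i+\lambda K_i)\setminus\bigcup_{j<i}(c_j+\lambda K_j)$ into $(c_i+K_i)\setminus\bigcup_{j<i}(c_j+K_j)$. Summing the measures over $i$ gives the claim. ∎

**Theorem 3.4.** Let $M_n$ be given by (2.3), and suppose that $\Gamma_{n+1}-\Gamma_n$ is positive semidefinite for every $n$. For any nonrandom penalties there is a null subset of $\Theta$ outside which the following holds. If $\hat w_n$ and $\zeta_n$ are $O_p(1)$ under $P_\theta$, then for some constant $C$ and all $n$,
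$$|\hat w_n|\le C(1+\zeta_n)\log^2(2+\zeta_n).\tag{3.4}$$
If $\zeta_n$ is also moment-bounded, then (1.1) holds.

*Proof.* Call $(y,x)$ an *$n$-pair* if $x$ minimizes $|\cdot-y|_n^2+R_n$ over $\overline\Theta$. For two $n$-pairs $(y,x)$ and $(y',x')$, adding the optimality inequalities gives $(x-x')^\top\Gamma_n(y-y')\ge0$. Equivalently,
$$|(x+y)-(x'+y')|_n\ge|(x-y)-(x'-y')|_n.\tag{3.5}$$
Now let $G_m$ be the set of $g\in\Theta$ such that, for each $n\ge m$, some $n$-pair has both points within $|\cdot|_n$-distance $m$ of $g$. Every value at which $\hat w_n$ and $\zeta_n$ are tight lies in some $G_m$. We may therefore fix $m$.

For $k\ge2$ put
$$K_{n,k}:=\{z:|z|_n<2^k,\ |z|<D\}.$$
These sets decrease in $n$. Let $O_k$ be the union of all sets $c+(1-k^{-2})K_{n,k}$, with $c\in\Theta$ and $n\ge1$, that miss $\overline{G_m}$. Let $O_k^*$ be the union of the corresponding sets $c+(1+k^{-2})K_{n,k}$. All these sets lie in a fixed bounded region, so Lemma 3.3 gives
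$$\operatorname{Leb}(O_k^*\cap\overline{G_m})\le\operatorname{Leb}(O_k^*)-\operatorname{Leb}(O_k)=O(k^{-2}).$$
By the Borel–Cantelli lemma, almost every $\theta\in\overline{G_m}$ lies outside $O_k^*$ for all $k\ge k_0(\theta)\ge2$. Fix such a $\theta\in\Theta$.

Let $n\ge m$ and let $(y,x)$ be any $n$-pair. Put
$$\zeta=|y-\theta|_n,\qquad h=|x-\theta|_n/2,\qquad c^*=(x+\theta)/2.$$
Applying (3.5) with the pair attached to a point $g\in G_m$ gives
$$|c^*-g|_n\ge h-\zeta-2m\qquad(g\in\overline{G_m}).\tag{3.6}$$

Suppose that $2^k\le h<2^{k+1}$ with $k\ge k_0$. Let $c\in[\theta,c^*]$ satisfy $|c-\theta|_n=2^k$. If $\zeta+2m\le2^kk^{-2}$, then (3.6) shows that $c+(1-k^{-2})K_{n,k}$ misses $\overline{G_m}$. This would put $\theta$ in $O_k^*$, a contradiction.

Hence either $h<2^{k_0}$ or $h\le2(\zeta+2m)(\log_2h)^2$. This implies (3.4) for $n\ge m$. The remaining $n$ are covered by enlarging $C$. ∎

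### 3.3 Discussion

Unlike [8, Theorem 3.20], our theorems say nothing about a prescribed true value. The first two remarks explain why their restrictions are needed.

**Remark 3.5.** The null sets cannot be removed. Let $p=1$, $\Gamma_n=n$ and $Y_n\sim N(\theta,1/n)$. Fix $\theta_0\in\Theta$ and set
$$R_n(x)=(r_n-d_n)^2\,1\{x\ne\theta_0+r_n/\sqrt n\},\qquad r_n=n^{1/4},\quad d_n=(\log n)^{1/4}.$$
Then $P_\theta(\hat\theta_n=Y_n)\to1$ at every $\theta$. At $\theta_0$, however, $\hat w_n=n^{1/4}$ with probability $n^{-o(1)}$, so every moment diverges. Taking $\theta_0=0$ and adjoining an independent unpenalized coordinate shows that Assumption 3.1.2 cannot be omitted.

**Remark 3.6.** Random penalties must be restricted, for instance as in Lemma 2.2. Indeed, every estimator with values in $\overline\Theta$ minimizes $M_n+R_n$ for some random $R_n$.

**Remark 3.7.** For $S=\{1,\dots,p\}$, the proof of Theorem 3.2 can be carried out with boxes parallel to the principal axes of $\Gamma_n$. It then needs only the $L^2$ bound for the maximal function over all these boxes. So Assumption 3.1.1 is unnecessary when the axes are fixed, as with fixed strongly and weakly identified directions in econometrics (cf. [1]). In the plane it is also unnecessary when one axis always has slope in $\{2^{-i}:i\in\mathbb N\}$, by the lacunary maximal theorem [10]. The next section shows that denser families of directions behave differently.

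## 4 Regularized estimation of a regression model with turning design

In this section $p=2$, $\theta=(\alpha,\beta)$, $M_n$ is given by (2.3), and $Y_n\sim N(\theta,\Gamma_n^{-1})$. This is Gaussian linear regression with a design that may depend on $n$, and it satisfies Assumption 2.1. Put
$$\|(u,v)\|_q:=\{(u+qv)^2+v^2\}^{1/2}.$$
The next condition says that the confidence ellipse is sheared through many positions while its size hardly changes.

**Assumption 4.1.** For every $J\in\mathbb N$ and $\eta\in(0,1)$ there are $s,t>0$, $Q\ge J/\eta$ and distinct indices $n_0,\dots,n_{J-1}\ge1/\eta$ such that
$$(1+\eta)^{-1}\le\frac{|(su,tv)|_{n_j}}{\|(u,v)\|_{Q+j}}\le1+\eta\qquad\text{for all }(u,v)\ne0,\quad 0\le j<J.$$

**Theorem 4.2.** Suppose that Assumption 4.1 holds. Let $f:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded, let $0<\omega_n\to\infty$, and let $\epsilon>0$.

1. There are nonrandom penalties $R_n=R_n^a(\alpha)+R_n^b(\beta)\le\omega_n$, with $R_n^a,R_n^b\ge0$ and $R_n^a(0)=R_n^b(0)=0$, such that the following holds for almost every $\theta\in\Theta$. We have $|\hat\theta_n-Y_n|_n\to0$ in $P_\theta$-probability, and hence $\hat w_n\to N(0,I_2)$ in law, but
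$$\limsup_nE_\theta f(|\hat w_n|)=\infty.\tag{4.1}$$
2. There are nonrandom penalties $0\le R_n\le\omega_n$, not necessarily additive, such that $P_\theta(\hat\theta_n=Y_n)\to1$ for **every** $\theta\in\Theta$, while (4.1) holds outside a set of measure at most $\epsilon$.

With $f(r)=\log(1+r)$, (4.1) excludes bounded moments of every positive order. The penalties below are lower semicontinuous, so minimizers exist, and the conclusions hold for any measurable choice. The condition $\omega_n\to\infty$ is needed, since $0\le R_n\le C$ implies $|\hat w_n|\le2\zeta_n+\sqrt C$.

*Proof.* We work in stages $k=1,2,\dots$. Put $r_k=20+\sqrt k$, so that $\sum_kr_k^{-2}=\infty$. Choose $d_k\to\infty$, with $0\le d_k\le\sqrt{r_k}$, so slowly that
$$f(r_k-1)\exp\{-(d_k+6)^2/2\}\to\infty.\tag{4.2}$$
Choose positive integers $m_k$ with $\sum_k2\operatorname{Leb}(\Theta)/m_k\le\epsilon$. Within stage $k$ we write $r,d,m$ for $r_k,d_k,m_k$, and put $\rho=r-d$ and $J=2^m$.

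*Step 1: construction of stage $k$.* For a small $\eta$, specified below, take $s,t,Q,n_j$ from Assumption 4.1. Apply Lemma A.1 and transport its sets by $(u,v)\mapsto(su,tv)$. For each $n=n_j$ this gives a product of two arithmetic progressions,
$$\mathcal L_n=\mathcal L_n^a\times\mathcal L_n^b,$$
with spacings $sa$ and $tb$. It also gives two sets with these periods:

- a union $U_k$ of closed ellipses centered at the points of the $\mathcal L_n$, of density at most $1/m$;
- a set $H_k$ of density at least $1/(96r^2)$.

We require $\eta\le1/(8kr)$, which gives $b\le1/k$. Writing $\operatorname{dist}_n$ for distance in $|\cdot|_n$, we then have
$$\theta\notin U_k\ \Longrightarrow\ \operatorname{dist}_n(\theta,\mathcal L_n)\ge r-1\quad\text{for every }n\text{ of the stage},\tag{4.3}$$
$$\theta\in H_k\ \Longrightarrow\ \operatorname{dist}_n(\theta,\mathcal L_n)\le r+4\quad\text{for some }n\text{ of the stage}.\tag{4.4}$$

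For part 2 we also define compact sets $U_k'$ inductively. Put $F_k=\partial\Theta\cup\bigcup_{i<k}U_i'$. Let $U_k'$ be the union of those ellipses of $U_k$ that lie in $\Theta\setminus F_k$, and let $\mathcal L_n'\subset\mathcal L_n$ be the centers of the retained ellipses belonging to $n$. The set $F_k$ is compact and is fixed before $\eta$ is chosen. We can therefore first choose $\epsilon_k\in(0,1/k]$ such that
$$\operatorname{Leb}\{x:0<\operatorname{dist}(x,F_k)\le\epsilon_k\}\le2^{-k},\tag{4.5}$$
where the distance is Euclidean.

Since $\|(-Q,1)\|_Q=1$, we have $\max(sQ,t)\le2|A_{n_0}|$. Also $a\le12rQ$ and $b\le1$. Both periods therefore tend to zero as $\eta\to0$. For a fixed bounded Borel set $F$ and a periodic set $E$, approximating $F$ by finite unions of boxes shows that
$$\operatorname{Leb}(E\cap F)-\operatorname{density}(E)\operatorname{Leb}(F)\to0$$
as the periods tend to zero, uniformly in $E$. Hence we can take $\eta$ so small that the following hold.

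(i) Every index $n$ of the stage exceeds those of earlier stages, and satisfies $3r|A_n|\le\epsilon_k$ and $\omega_n\ge3r^2$.

(ii) $\operatorname{Leb}(U_k\cap\Theta)\le2\operatorname{Leb}(\Theta)/m$.

(iii) $\operatorname{Leb}(H_k\cap F)\ge\operatorname{Leb}(F)/(200r^2)$ for each of the sets $F=\Theta\setminus\bigcup_{i\le l<k}H_l$, $1\le i\le k$.

By (ii), almost every $\theta\in\Theta$ belongs to only finitely many $U_k$. By (iii),
$$\operatorname{Leb}\Big(\Theta\setminus\bigcup_{k\ge i}H_k\Big)\le\operatorname{Leb}(\Theta)\prod_{k\ge i}\Big(1-\frac1{200r_k^2}\Big)=0.$$
So almost every $\theta\in\Theta$ belongs to infinitely many $H_k$. For indices outside all stages we put $R_n=0$.

*Step 2: a probability bound.* Suppose that $r-1\le|c-\theta|_n\le r+4$. Let $B$ be the open $|\cdot|_n$-ball of radius one centered at the point of $[\theta,c]$ at distance $d+5$ from $\theta$. On the event $\{Y_n\in B\}$,
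$$\zeta_n<d+6,\qquad |Y_n-c|_n<\rho.$$
The standard normal density on $\mathbb R^2$ gives
$$P_\theta(Y_n\in B)\ge\tfrac12\exp\{-(d+6)^2/2\}.\tag{4.6}$$

*Step 3: the additive penalty.* For $n$ in stage $k$, define
$$R_n(\alpha,\beta)=\rho^2\,1\{\alpha\notin\mathcal L_n^a\cup\{0\}\}+2\rho^2\,1\{\beta\notin\mathcal L_n^b\cup\{0\}\}.$$
Fix $\theta\in\Theta$ off the coordinate axes that belongs to finitely many $U_k$ and infinitely many $H_k$. Let $k$ be large. Then $\theta\notin U_k$, and by (i) the $|\cdot|_n$-ball of radius $3r$ about $\theta$ lies in $\Theta$ and misses the axes.

Suppose that $\zeta_n\le d+6$. Move $Y_n$ parallel to $(-s(Q+j),t)$, where $n=n_j$, until its second coordinate reaches the nearest point of $\mathcal L_n^b$. This move has $|\cdot|_n$-length at most $b$, so the minimum of the criterion is at most $\rho^2+b^2$. It follows that $|\hat\theta_n-\theta|_n<3r$, and hence neither coordinate of $\hat\theta_n$ is zero. Since $2\rho^2>\rho^2+b^2$, its second coordinate lies in $\mathcal L_n^b$. We obtain two implications.

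- If $\operatorname{dist}_n(Y_n,\mathcal L_n)>\rho+1$, then $\hat\theta_n\notin\mathcal L_n$. Its penalty is then $\rho^2$, so $|\hat\theta_n-Y_n|_n\le b$.
- If $\operatorname{dist}_n(Y_n,\mathcal L_n)<\rho$, then the minimum is less than $\rho^2$, so $\hat\theta_n\in\mathcal L_n$.

By (4.3), the first case occurs whenever $\zeta_n<d-2$. Since $d_k\to\infty$ and $b\le1/k$, we have $|\hat\theta_n-Y_n|_n\to0$ in probability.

If $\theta\in H_k$, take $n$ and $c\in\mathcal L_n$ from (4.4). On the event of Step 2 the second case occurs, and (4.3) gives $|\hat w_n|\ge r-1$. Now (4.2) and (4.6) prove (4.1).

*Step 4: efficiency at every point.* For $n$ in stage $k$, define instead
$$R_n(x)=\rho^2\,1\{x\notin\mathcal L_n'\}.$$
The sets $U_k'$ are pairwise disjoint, so each $\theta\in\Theta$ belongs to at most one of them. For all other $k$ we have $\operatorname{dist}_n(\theta,\mathcal L_n')\ge r-1$. Thus $\hat\theta_n=Y_n$ whenever $Y_n\in\Theta$ and $\zeta_n<d-2$. The probability of this event tends to one.

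By (ii), $\bigcup_kU_k'$ has measure at most $\epsilon$. Almost every $\theta$ outside this union belongs to infinitely many $H_k$ and, by (4.5), satisfies $\operatorname{dist}(\theta,F_k)>\epsilon_k$ for all large $k$. For such a $k$ with $\theta\in H_k$, take $n$ and $c$ from (4.4). The ellipse centered at $c$ is within $|\cdot|_n$-distance $3r$ of $\theta$. By (i) it lies in $\Theta\setminus F_k$, so $c\in\mathcal L_n'$. On the event of Step 2 we then have $\hat\theta_n\in\mathcal L_n'$ and $|\hat w_n|\ge r-1$. This proves (4.1) as before. ∎

We now give designs that satisfy Assumption 4.1. The first shows that boundedness of $\kappa_n$ in Theorem 3.2 cannot be replaced by any growth condition.

**Corollary 4.3.** Let $s_n,t_n\to0$ be positive sequences with $s_{n+1}/s_n\to1$ and $t_{n+1}/t_n\to1$, and let $1\le\omega_n\to\infty$. There are $q_n\ge0$ such that the design
$$|(\alpha,\beta)|_n^2=(\alpha/s_n+q_n\beta/t_n)^2+(\beta/t_n)^2$$
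has $\kappa_n=1+q_n^2\le\omega_n$, and both conclusions of Theorem 4.2 hold for it.

*Proof.* Choose disjoint blocks $\{N_\nu,\dots,N_\nu+\nu-1\}$. Put $q_{N_\nu+j}=\nu^2+j$ on the blocks and $q_n=0$ elsewhere. Take $N_\nu$ so large that, on the $\nu$th block, $1+q_n^2\le\omega_n$ and $q_ns_n\le1/\nu$, and the comparison in Assumption 4.1 holds with
$$(s,t,Q,\eta)=(s_{N_\nu},t_{N_\nu},\nu^2,1/\nu).$$
Then $|A_n|\to0$ and Assumption 4.1 is satisfied. ∎

The condition also arises in a familiar model. Let $y_i=\alpha+\beta i+\varepsilon_i$ with i.i.d. standard normal errors, and at time $n$ use the last $\ell_n=\lfloor\ell(n)\rfloor$ observations. Suppose that $\ell(n)\le n$ is nondecreasing, that $\ell(n)/n$ is nonincreasing, and that $\ell(n)^3/n^2\to\infty$. The last condition ensures $|A_n|\to0$.

**Corollary 4.4.** In this model, tightness almost everywhere implies (1.1) almost everywhere for all nonrandom penalties if and only if $\lim_n\ell(n)/n>0$. If the limit is zero, both conclusions of Theorem 4.2 hold.

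*Proof.* With $\mu_n=n-(\ell_n-1)/2\in[n/2,n]$, we have
$$|(\alpha,\beta)|_n^2=\ell_n(\alpha+\mu_n\beta)^2+\frac{\ell_n^3-\ell_n}{12}\beta^2,\qquad \kappa_n=1+\frac{12\mu_n^2}{\ell_n^2-1}.$$
If the limit is positive, Theorem 3.2 applies. Otherwise fix $J$ and put
$$s=\ell_N^{-1/2},\qquad t=\{12/(\ell_N^3-\ell_N)\}^{1/2},\qquad Q=\mu_Nt/s,\qquad n_j=N+\lfloor js/t\rfloor.$$
As $N\to\infty$, we have $s/t\sim\ell_N/\sqrt{12}$, so $Q\to\infty$ and $n_j/N\to1$. The monotonicity assumptions give $\ell_{n_j}/\ell_N\to1$, and hence $\mu_{n_j}t/s=Q+j+o(1)$. This verifies Assumption 4.1. ∎

For Gaussian least squares, (3.1) shows that the estimator in Theorem 3.2 has sub-Gaussian tails almost everywhere. This stronger property can fail in Theorem 3.4. In particular, the logarithmic factor in (3.4) cannot simply be deleted.

**Corollary 4.5.** For every $\epsilon>0$ there are a Gaussian regression with $p=2$ and increasing $\Gamma_n$, and nonrandom penalties, such that $P_\theta(\hat\theta_n=Y_n)\to1$ for every $\theta\in\Theta$, but outside a set of measure at most $\epsilon$,
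$$\limsup_nE_\theta\exp(c|\hat w_n|^2)=\infty\qquad\text{for every }c>0.$$

*Proof.* Start from the construction in Theorem 4.2, part 2. Multiply both $\Gamma_n$ and $R_n$ by $\lambda_n^2$, where $\lambda_n\ge1$ grows so fast that $\lambda_n^2\Gamma_n$ is increasing. The estimator is the same function of $Y_n$ and the noise is smaller, so the first assertion persists. The event of Step 2 now has probability at least $\frac12\exp\{-\lambda_n^2(d+6)^2/2\}$, and on it $|\hat w_n|\ge\lambda_n(r-1)$. Since $d_k=o(r_k)$, the second assertion follows. ∎

**Remark 4.6.** One cannot take $\epsilon=0$ in Theorem 4.2, part 2, when $f$ has polynomial growth. Suppose that $\hat w_n$ is tight at every $\theta$. By Baire's theorem, one of the sets $\overline{G_m}$ in the proof of Theorem 3.4 has an interior point $\theta\in\Theta$. For some $\tau\in(0,1/2]$, the point $g=\theta+\tau(x-\theta)$ then lies in $\overline{G_m}$ for all $x\in\overline\Theta$. Inequality (3.6) did not use monotonicity of $\Gamma_n$. Applied to this $g$, it gives $|\hat w_n|\le(\zeta_n+2m)/\tau$ for $n\ge m$. So (1.1) holds on a nonempty open set.

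## Appendix A. A periodic Kakeya-type configuration

The lines in the following proof are those of Keich [6], up to scaling; see [12, Chapter X] for background. We repeat them along a product lattice, which is what allows the penalty in Theorem 4.2 to be additive. The *density* of a periodic set is its relative measure in one period cell.

**Lemma A.1.** Let $r\ge1$, $m\in\mathbb N$, $J=2^m$ and $Q\ge J$. Put
$$a=4r(Q+2J),\qquad b=8rJ/Q,\qquad \mathbb L=a\mathbb Z\times b\mathbb Z.$$
There are points $c_0,\dots,c_{J-1}\in\mathbb R^2$ and an $\mathbb L$-periodic open set $H$ with the following properties.

1. The union over $j$ of the closed $\|\cdot\|_{Q+j}$-balls of radius $r$ centered at the points of $c_j+\mathbb L$ has density at most $1/m$.
2. The set $H$ has density at least $1/(96r^2)$. Each of its points is within $\|\cdot\|_{Q+j}$-distance $r+3$ of $c_j+\mathbb L$ for some $j$.

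*Proof.* Use the coordinates $\tau=v/(2r)$ and $g=(u+Qv)/(2r)$. In these coordinates,
$$\|(u,v)\|_{Q+j}=2r\{(g+j\tau)^2+\tau^2\}^{1/2},\qquad du\,dv=4r^2\,d\tau\,dg.$$
The area of a period cell is $ab=32r^2J(1+2J/Q)$, which lies between $32r^2J$ and $96r^2J$.

Write $j=\sum_{i=1}^m\sigma_i2^{m-i}$ with $\sigma_i\in\{0,1\}$, and define
$$L_j(\tau):=\sum_{i=1}^m\sigma_i2^{m-i}(i/m-\tau).$$
This line has slope $-j$. Let $c_j$ be the point with $(\tau,g)=(1/2,L_j(1/2))$. The ball of radius $r$ about $c_j$ lies in the tube
$$\{0\le\tau\le1,\ |g-L_j(\tau)|\le1/2\}.$$

Suppose that $(k-1)/m\le\tau\le k/m$. The terms of $L_j(\tau)$ with $i\ge k$ are nonnegative, and their sum is at most
$$\frac{2^{m-k}}m\sum_{l\ge0}(l+1)2^{-l}=\frac{2^{m-k+2}}m.$$
The section at $\tau$ of the union of the tubes is therefore covered by $2^{k-1}$ intervals of length $2^{m-k+2}/m+1$. Integrating over $\tau$, we see that the union has $(\tau,g)$-area at most $3J/m$. Its $(u,v)$-area is at most $12r^2J/m$. This proves part 1.

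For part 2, put $\delta=1/(2r)$ and
$$T_j:=\{1+\delta<\tau<1+2\delta,\ |g-L_j(\tau)|<\delta/2\}.$$
Each $T_j$ has $(u,v)$-area one and lies within $\|\cdot\|_{Q+j}$-distance $r+3$ of $c_j$. Suppose that the digits of $j$ and $j'$ first differ at position $k$. For $\tau>1+\delta$,
$$|L_j(\tau)-L_{j'}(\tau)|\ge(\tau-k/m)\Big(2^{m-k}-\sum_{i>k}2^{m-i}\Big)>\delta.$$
So the $T_j$ are pairwise disjoint. They all lie in the box $\{0<\tau<2,\ |g|<2J\}$.

It remains to check that the $\mathbb L$-translates of this box are disjoint. If the translate by $(ia,lb)$ meets the box, then
$$|lb|<4r,\qquad |ia+Qlb|<8rJ.$$
If $i\ne0$, the first inequality gives $|ia+Qlb|>a-4rQ=8rJ$, contradicting the second. Thus $i=0$, and then $l=0$ because $Qb=8rJ$. Consequently $H:=\bigcup_jT_j+\mathbb L$ has density $J/(ab)\ge1/(96r^2)$. ∎
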